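# Broadcasting with side information: the cost of a disjoint union

Claude

*Autonomous unpublished manuscript*

**Abstract.** In broadcasting with side information, a single message must let each of several receivers recover one block of the input from the blocks it already holds. Let $\beta_1(H)$ be the shortest such message for a network $H$ with one-bit blocks. Alon, Hassidim, Lubetzky, Stav and Weinstein showed that $k$ independent copies of $H$ can cost far less than $k\beta_1(H)$, and they found the cost per copy, $\beta^*(H)$, as $k\to\infty$. We study the cost of finitely many networks, equal or not.

We attach to every network a finite set of jobs with deadlines. We prove that a disjoint union costs between $(1-1/e)W$ and $W+\log_2W+3$ bits, where $W$ is the amount of work on these jobs that one machine can do on time. Conversely, any $m$ jobs with integer lengths and deadlines are realized by explicit (very large) networks, up to an additive error $\log_2 W+O(m)$. It follows that, on a finite range, every non-decreasing concave function vanishing at $0$ is the cost of $k$ copies of some network, up to scaling and lower order terms. In particular, for all $C$ and $K$ there is a network with $\beta^*<3$ in which $k$ copies cost exactly $kC$ bits for every $k\le K$.

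With the loss of a further factor of 2, the realization uses only undirected side information graphs. We also give $n$-vertex undirected graphs with $\beta^*\le 2+o(1)$ and $\beta_1\ge(1-o(1))\log_2\log_2n$, which answers a question of Alon et al.

## 1 Introduction

A sender has an input $x\in\{0,1\}^n$, whose coordinates we call *blocks*, and sends one message that all receivers hear. A *receiver* is a pair $(i,S)$ with $S\subseteq[n]\setminus\{i\}$. It holds the blocks in $S$ and must recover $x_i$. A *network* $H$ is a nonempty set of receivers, and $\beta_1(H)$ is the least length of a fixed-length message that lets every receiver decode on every input.

Index Coding [5] is the case of one receiver per block. An undirected graph defines such a network, in which each vertex holds the blocks of its neighbors.

Write $H_1+H_2$ for the disjoint union of two networks, and $k\cdot H$ for the union of $k$ copies of $H$. The parts have unrelated inputs, and a receiver holds no block of another part. Even so, joint encoding can help. Alon, Hassidim, Lubetzky, Stav and Weinstein [1] determined
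$$\beta^*(H)=\lim_{k\to\infty}\beta_1(k\cdot H)/k ,$$
and built networks with $\beta^*<3$ and $\beta_1$ unbounded.

This describes the two ends of the sequence $\beta_1(k\cdot H)$, but not what lies between them. Must the savings begin with the second copy? Can they follow an arbitrary pattern? Can two different networks be cheap together because they are specially matched? We address these questions by comparing the cost of a union with a scheduling problem.

A *job* is a pair $(p,d)$, with a length $p>0$ and a deadline $d\in(0,\infty]$. For a finite multiset $\mathcal J$ of jobs, define
$$W(\mathcal J)=\min_{\sigma\ge0}\Big(\sigma+\sum_{(p,d)\in\mathcal J:\ d>\sigma}p\Big).\tag{1}$$
This is the most work that a single machine can do if work on a job counts only until its deadline. Unions of job sets are taken with multiplicity, and $\log$ denotes the binary logarithm.

### 1.1 Our Results

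Our first theorem reduces the cost of a union to data about the individual networks. Its bounds do not depend on the number of blocks.

**Theorem 1.1.** *One can assign to every network $H$ a finite set $\mathcal J(H)$ of jobs so that the following holds. For any networks $H_1,\dots,H_m$, not necessarily distinct, and $W=W(\mathcal J(H_1)\cup\dots\cup\mathcal J(H_m))$,*
$$\Big(1-\frac1e\Big)W\ \le\ \beta_1(H_1+\dots+H_m)\ \le\ W+\log W+3 .$$

The jobs are defined explicitly in Section 2. They give constraints on the cost that do not follow from monotonicity and subadditivity.

**Corollary 1.2.**

1. *Let $b=\beta_1(H)$ and $\Delta=\beta_1(2\cdot H)-\beta_1(H)+1$. For every $k\ge1$,*
$$\beta_1(k\cdot H)\le b+k\Delta+\log(b+k\Delta)+3 .$$
2. *Arrange $g^2$ networks in a $g\times g$ array, and suppose that the union of each row costs at most $b$ bits. Then one can choose a network from each row so that the union of the chosen networks costs at most $2b+\log b+4$ bits.*

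By the first part, if two copies cost $(1+o(1))b$ as $b\to\infty$, then so does any fixed number of copies. By the second, it is impossible for networks to share a message within their own groups but never across groups.

The next theorem is a converse. It shows that, apart from the factor $e/(e-1)$ and lower order terms, Theorem 1.1 captures all the constraints.

**Theorem 1.3.** *For all positive integers $p,d$ there is an explicit network $H_{p,d}$ with $\beta_1\le p$ and $\beta^*<3$, such that every nonempty finite multiset $\mathcal J$ of jobs with integer lengths and finite integer deadlines satisfies*
$$W(\mathcal J)\ \le\ \beta_1\Big(\sum_{(p,d)\in\mathcal J}H_{p,d}\Big)\ \le\ W(\mathcal J)+\log W(\mathcal J)+O(|\mathcal J|).$$
*The implied constant is absolute.*

**Corollary 1.4.**

1. *For all positive integers $C,K$ there is a network $H$ with $\beta^*(H)<3$ and $\beta_1(k\cdot H)=kC$ for every $k\le K$.*
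2. *Let $g:\{0,\dots,K\}\to\mathbb R$ be concave and non-decreasing, with $g(0)=0<g(1)$. For every sufficiently large $T$ there is a network $H$ with $\beta_1(k\cdot H)=Tg(k)+O_g(\log T)$ for all $1\le k\le K$.*

The first part strengthens Theorem 1.3 of [1]. Joint encoding may eventually gain an arbitrarily large factor, and yet gain nothing for any prescribed number of copies.

These networks, like those of [1], have many receivers for each block. The following two results need only undirected graphs.

**Theorem 1.5.** *For all positive integers $p,d$ there is an explicit undirected graph $G_{p,d}$ with $\beta^*<3$, such that for every $\mathcal J$ as in Theorem 1.3,*
$$W(\mathcal J)\ \le\ \beta_1\Big(\sum_{(p,d)\in\mathcal J}G_{p,d}\Big)\ \le\ 2W(\mathcal J)+O(|\mathcal J|).$$

**Theorem 1.6.** *For infinitely many $n$ there is an explicit undirected graph on $n$ vertices with*
$$\beta^*\le2+o(1)\qquad\text{and}\qquad\beta_1\ge\log\log n-\log\log\log n-2 .$$

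Section 4 of [1] asks whether, for graphs, the chromatic number of the confusion graph can exceed its fractional chromatic number by an arbitrarily large factor. The factor is below 2 in the examples given there. Theorem 1.6 gives $\Omega(\log n/\log\log n)$.

Theorem 1.1 holds for OR products of arbitrary graphs that have an edge, and in that generality the constant $1-1/e$ is optimal (Appendix A.2). We do not know whether it is optimal for networks.

### 1.2 Related Work

The cost of a disjoint union is the logarithm of the chromatic number of an OR product. The growth rate of OR powers is the fractional chromatic number, by McEliece and Posner [18]. The covering bound of Lovász [15] controls the convergence, with an error that depends on the number of vertices. This is the route taken in [1], and related results appear in [11, 14].

For long blocks, the broadcast rate is additive over disjoint unions [3, 6], so the savings studied here do not affect it. Kuang and Wang [13] recently showed that, for one particular covering problem, the $k$-th power stays within a constant factor of the fractional bound. Their result concerns the lower order term as $k\to\infty$, while ours concern the leading term before that limit is reached.

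Two other models behave very differently from ours. Drucker [10] showed that every monotone subadditive set function occurs, asymptotically and up to scaling, as the decision tree cost of sets of tasks on a common input. Alon and Lubetzky [2] showed that the Shannon capacity of unions of channels can favor any prescribed monotone family of coalitions. Corollary 1.2 excludes such universality for independent broadcasts.

Several of our tools are known:

- Lemma 2.1 is the multicoloring bound of Geller and Stahl [12].
- Lemma 2.2 is the random covering argument used in [15] and [1].
- The differential inequality that gives $1-1/e$ is borrowed from submodular maximization [8].
- Networks in which a receiver lacks only two blocks, and the use of Hamming balls in them, come from [1].
- Claim 3.3 adapts an argument on products with complete graphs that goes back to Burr, Erdős and Lovász [7].
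- Section 3.3 uses a discrete Borsuk graph [16] and an orthogonality graph of the kind studied in [9].

## 2 A formula for a disjoint union of networks

We recall the setup of [1, 5]. The *confusion graph* $\mathfrak C(H)$ has vertex set $\mathbb Z_2^n$. Two inputs are adjacent if, for some receiver $(i,S)$, they differ at $i$ and agree on $S$.

In the *OR product* $G\vee G'$, two pairs are adjacent if they are adjacent in at least one coordinate. Put $\ell(G)=\log\chi(G)$. Then, by [1],
$$\beta_1(H)=\lceil\ell(\mathfrak C(H))\rceil,\qquad\beta^*(H)=\log\chi_f(\mathfrak C(H)),\qquad\mathfrak C(H_1+H_2)=\mathfrak C(H_1)\vee\mathfrak C(H_2).$$

An *$s$-fold coloring* gives every vertex $s$ colors, with disjoint sets on adjacent vertices. Let $\chi_s(G)$ be the least number of colors in such a coloring. It is standard that $\chi_f(G)=\min_s\chi_s(G)/s$ and that the minimum is attained [19]. We write $G\to G'$ if there is a homomorphism from $G$ to $G'$.

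**Definition (Jobs of a graph).** For a graph $G$ with at least one edge and $\sigma\ge0$, let
$$r_G(\sigma)=\min_{1\le s\le2^\sigma}\log\frac{\chi_s(G)}{s}.$$
This is a non-increasing, right-continuous step function with finitely many jumps. It starts at $\ell(G)$ and ends at $\log\chi_f(G)\ge1$.

For each jump, $\mathcal J(G)$ contains a job whose length is the size of the jump and whose deadline is its location. It also contains the job $(\log\chi_f(G),\infty)$. For a network, set $\mathcal J(H)=\mathcal J(\mathfrak C(H))$.

Thus $r_G(\sigma)$ is the total length of the jobs with deadline after $\sigma$, and
$$W\big(\mathcal J(G_1)\cup\dots\cup\mathcal J(G_m)\big)=\min_{\sigma\ge0}\Big(\sigma+\sum_{i=1}^m r_{G_i}(\sigma)\Big).\tag{2}$$

For intuition, suppose that every input has $s$ valid codewords. The choice among them is worth $\log s$ bits. So $r_G(\sigma)$ is the net cost of the network when up to $\sigma$ bits of this freedom can be put to use.

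**Lemma 2.1.** *If $s=\chi(G')$, then $\chi(G\vee G')\ge\chi_s(G)$. Consequently*
$$\ell(G\vee G')\ge\ell(G')+r_G(\ell(G')).$$

*Proof.* In a proper coloring of $G\vee G'$, each fiber $\{v\}\times V(G')$ receives at least $s$ colors. The fibers of adjacent vertices receive disjoint sets of colors. ∎

**Lemma 2.2.** *If $G_i\to Q_i$ for $i=1,\dots,m$, then*
$$\chi(G_1\vee\dots\vee G_m)\le1+\Big(\prod_i\chi_f(Q_i)\Big)\sum_i\ln|V(Q_i)| .$$

*Proof.* It suffices to color $Q=Q_1\vee\dots\vee Q_m$. Each $Q_i$ has a random independent set containing each vertex with probability at least $1/\chi_f(Q_i)$. Sample these sets independently. Their product is independent in $Q$ and contains each vertex with probability at least $\theta=1/\prod_i\chi_f(Q_i)$.

Take $\lfloor\theta^{-1}\ln|V(Q)|\rfloor+1$ independent such products. The expected number of uncovered vertices is less than 1. ∎

*Proof of Theorem 1.1.* Let $G_1,\dots,G_m$ be any graphs, each with an edge. Put $r_i=r_{G_i}$, and let $W\ge1$ be the quantity in (2). For $S\subseteq[m]$, let $\ell(S)=\ell(\bigvee_{i\in S}G_i)$, with $\ell(\emptyset)=0$. We prove that
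$$(1-1/e)W\le\ell([m])\le W+\log W+2.\tag{3}$$
The theorem follows by rounding up.

For the upper bound, let $\sigma$ attain the minimum in (2), and let $\rho_i=r_i(\sigma)\ge1$. Each $G_i$ has an $s_i$-fold coloring with $N_i=s_i2^{\rho_i}$ colors, for some $s_i\le2^\sigma$. This is a homomorphism to the Kneser graph $Q_i$, whose vertices are the $s_i$-subsets of $[N_i]$ and whose edges join disjoint sets.

The subsets containing a given element are independent in $Q_i$, so $\chi_f(Q_i)\le2^{\rho_i}$. Moreover,
$$\ln|V(Q_i)|\le s_i\ln(eN_i/s_i)\le2^{\sigma}(1+\rho_i\ln2)\le2^{\sigma+1}\rho_i .$$
Lemma 2.2 now gives $2^{\ell([m])}\le1+2W2^W\le4W2^W$.

For the lower bound, let $S_\theta$ contain each element of $[m]$ independently with probability $\theta$. Put $\varphi(\theta)=\mathbb E\,\ell(S_\theta)$. This is a polynomial in $\theta$, and
$$\varphi'(\theta)=\sum_{i=1}^m\mathbb E\big[\ell(S_\theta\cup\{i\})-\ell(S_\theta\setminus\{i\})\big].$$

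By Lemma 2.1, the $i$-th difference is at least $r_i(\ell(S_\theta\setminus\{i\}))$. This is at least $r_i(\ell(S_\theta))$, since $\ell$ is monotone under inclusion and $r_i$ is non-increasing. Using (2) with $\sigma=\ell(S_\theta)$, we obtain
$$\varphi'(\theta)\ge\mathbb E\sum_i r_i(\ell(S_\theta))\ge W-\varphi(\theta).$$
Hence $e^\theta(W-\varphi(\theta))$ is non-increasing. Since $\varphi(0)=0$, it follows that $\ell([m])=\varphi(1)\ge(1-1/e)W$. ∎

**Remark 2.3.** For $k$ copies of one graph $G$, the constant improves to $1-(1-1/k)^k$. Let $\ell_j=\ell(G^{\vee j})$. Lemma 2.1 and (2) give $\ell_{j+1}\ge\ell_j+(W-\ell_j)/k$, and so $W-\ell_k\le(1-1/k)^kW$.

*Proof of Corollary 1.2.* For part 1, let $G=\mathfrak C(H)$ and $\sigma=\ell(G)\le b$. Lemma 2.1 gives $r_G(\sigma)\le\ell(G\vee G)-\ell(G)\le\Delta$. So $k$ copies have $W\le b+k\Delta$, and Theorem 1.1 applies.

For part 2, add the networks of a row one at a time. The value of $\ell$ never exceeds $b$, so by Lemma 2.1 a network with function $r$ increases it by at least $r(b)$. Hence some network in each row has $r(b)\le b/g$. Taking $\sigma=b$ in (2) shows that these $g$ networks have $W\le2b$. ∎

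## 3 The possible costs of a disjoint union

To realize a job $(p,d)$, we build a network that has two codes. One is linear and has about $p$ bits. The other is a fractional coloring of bounded weight, which becomes available only once about $d$ bits are being sent.

### 3.1 Common ingredients

**Claim 3.1.** *Order the jobs of $\mathcal J$ so that $d_1\le\dots\le d_m$. Set $w_0=0$ and $w_j=\min\{d_j,\ w_{j-1}+p_j\}$. Then $W(\mathcal J)=w_m$.*

*Proof.* With $d_0=0$, the recursion gives $w_m=\min_{0\le i\le m}\big(d_i+\sum_{j>i}p_j\big)$. Each finite term is at least the expression in (1) at $\sigma=d_i$. Conversely, given $\sigma$, take the last $i$ with $d_i\le\sigma$. Its term is at most the expression in (1) at $\sigma$. ∎

For $L>D$, let $Q(L,D)$ be the graph on $\mathbb Z_2^L$ in which two vectors are adjacent if they agree in at most $D$ coordinates. It is a Cayley graph. We write $|u|$ for Hamming weight.

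**Claim 3.2.**

1. *If $\sqrt L>D+1$, then $\chi_f(Q(L,D))\le 2\big/\big(1-(D+1)/\sqrt L\big)$. In particular, $\chi_f(Q(L,D))\le3$ for $L=9(D+1)^2$.*
2. *If $N\ge2$ is an integer, $L>N$, and $L>D\ge\sqrt{2N\ln N}$, then $\chi(Q(L,D))>N$.*

*Proof.* The set $I=\{u:|u|<(L-D)/2\}$ is independent. Each weight has probability at most $1/\sqrt L$, and at most $D+1$ weights lie within $D/2$ of $L/2$. By symmetry, $I$ has density at least $\frac12(1-(D+1)/\sqrt L)$. The translates of $I$ give the fractional coloring in part 1. Part 2 is proved in Appendix A.1. ∎

In the *categorical product* $B\times\Gamma$, two pairs are adjacent if they are adjacent in both coordinates.

**Claim 3.3.** *Suppose that any two vertex sets of $\Gamma$ of size greater than $|V(\Gamma)|/q$ are joined by an edge. Then for every graph $B$ and every $s$,*
$$\chi_s(B\times\Gamma)\ge\min\{sq,\chi(B)\}.$$

*Proof.* Consider an $s$-fold coloring with $N<sq$ colors. For each $v\in V(B)$, some color $c(v)$ appears on at least $s|V(\Gamma)|/N>|V(\Gamma)|/q$ vertices of the fiber $\{v\}\times V(\Gamma)$.

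If $v,w$ are adjacent and $c(v)=c(w)$, the hypothesis gives an edge whose ends share this color, which is impossible. So $c$ properly colors $B$, and $N\ge\chi(B)$. ∎

**Claim 3.4.** *Let $G_1,\dots,G_m$ be graphs, where $m\ge1$.*

1. *If $\chi_s(G_j)\ge\min\{s2^{p_j},2^{d_j}\}$ for all $j$ and $s$, then $\ell(\bigvee_jG_j)\ge W(\{(p_j,d_j)\}_j)$.*
2. *If $G_j\to K_2\vee Q(L_j,D_j)$ with $L_j=9(D_j+1)^2$ for all $j$, then $\chi_f(G_j)\le6$ and*
$$\ell\Big(\bigvee_jG_j\Big)\le\log\max_jL_j+O(m).$$

*Proof.* For part 1, order the factors by deadline and let $\ell_j=\ell(G_1\vee\dots\vee G_j)$, with $\ell_0=0$. Lemma 2.1 gives $\ell_j\ge\min\{\ell_{j-1}+p_j,d_j\}$. By induction $\ell_j\ge w_j$, and Claim 3.1 applies.

For part 2, Claim 3.2 shows that $K_2\vee Q(L_j,D_j)$ has fractional chromatic number at most 6. It has $2^{L_j+1}$ vertices. Lemma 2.2 therefore bounds the chromatic number of the product by $1+6^m\sum_j(L_j+1)\ln2$. ∎

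### 3.2 Proof of Theorem 1.3

Put
$$N=2^d,\qquad D=\big\lceil\sqrt{2N\ln N}\,\big\rceil,\qquad L=9(D+1)^2=O(d2^d),$$
and let $Q=Q(L,D)$. By Claim 3.2, $\chi(Q)>2^d$.

Let $K$ be the complete graph on $\mathbb Z_2^p\setminus\{0\}$. The blocks of $H_{p,d}$ are the vertices $v=(u_v,z_v)$ of $Q\times K$. There are two kinds of receivers:

- For each vertex $v$, one receiver wants $x_v$ and holds all other blocks.
- For each ordered pair $(v,w)$ of adjacent vertices, one receiver wants $x_v$ and holds all blocks except $x_v$ and $x_w$.

Let $e_v$ be the unit vector of block $v$. Two inputs are adjacent in $\mathfrak C=\mathfrak C(H_{p,d})$ exactly when their sum is some $e_v$, or is $e_v+e_w$ for an edge $vw$ of $Q\times K$.

**Claim 3.5.** *The graph $\mathfrak C$ satisfies:*

- *(a) $\chi_s(\mathfrak C)\ge\min\{s2^p,2^d\}$ for all $s$;*
- *(b) $\chi(\mathfrak C)\le2^p$;*
- *(c) $\mathfrak C\to K_2\vee Q$.*

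*Proof.* (a) The unit vectors induce $Q\times K$, and the zero vector is adjacent to all of them. Any two sets of at least two vertices of $K$ are joined by an edge. Claim 3.3, with $q=2^p-1$, therefore gives
$$\chi_s(\mathfrak C)\ge s+\min\{s(2^p-1),2^d\}.$$

(b) Color $x$ by $\sum_vx_vz_v\in\mathbb Z_2^p$. Along an edge the color changes by $z_v$ or by $z_v+z_w$, and both are nonzero.

(c) Map $x$ to $(|x|\bmod2,\ \sum_vx_vu_v)$. Adding $e_v$ changes the first component. Adding $e_v+e_w$ changes the second by $u_v+u_w$, which has at most $D$ zero coordinates. ∎

By (b), $\beta_1(H_{p,d})\le p$. By (c) and Claim 3.4, $\beta^*(H_{p,d})\le\log6<3$. The lower bound of the theorem follows from (a) and Claim 3.4.

For the upper bound, let $\sigma$ attain the minimum in (1). Encode each network with $d>\sigma$ separately, using $p$ bits. If any networks remain, then $1\le\sigma\le W(\mathcal J)$, and each of them has $L=O(\sigma2^\sigma)$. By (c) and Claim 3.4, together they cost at most $\sigma+\log\sigma+O(|\mathcal J|)$ bits. Adding the two contributions completes the proof. ∎

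*Proof of Corollary 1.4.* For part 1, take $H=H_{C,KC}$. The workload of $k$ copies of the job $(C,KC)$ is $\min\{kC,KC\}$. So for $k\le K$,
$$kC\le\beta_1(k\cdot H)\le k\beta_1(H)\le kC .$$

For part 2, let $\delta_i=\lfloor T(g(i)-g(i-1))\rfloor$ for $1\le i\le K$, and let $\delta_{K+1}=0$. The function $h(k)=\sum_{i\le k}\delta_i$ is concave, and $|h(k)-Tg(k)|\le K$.

Put $a_i=h(i-1)-(i-1)\delta_i$ for $1\le i\le K+1$. The line $k\mapsto a_i+k\delta_i$ meets $h$ at $i-1$ and at $i$. Hence
$$h(k)=\min_i(a_i+k\delta_i),\qquad a_1=0,\qquad a_{i+1}-a_i=i(\delta_i-\delta_{i+1}).$$

For each $i\le K$ with $\delta_i>\delta_{i+1}$, take the job $(\delta_i-\delta_{i+1},\,a_{i+1})$. For large $T$ there is at least one such job. Let $H$ be the union of the corresponding networks.

Set $a_{K+2}=\infty$. For $a_i\le\sigma<a_{i+1}$, the jobs with deadline after $\sigma$ have total length $\delta_i$. If this interval is empty, then the $i$-th line equals the next one. So $k$ copies of the job set have workload exactly $h(k)$. They comprise at most $K^2$ jobs, and Theorem 1.3 applies. ∎

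### 3.3 Applications to Index Coding

Let $G$ be a graph, and use its complement $\overline G$ as the side information graph. Receiver $v$ then lacks exactly its own block and those of its neighbors in $G$. Two inputs are confusable exactly when their sum has the form
$$e_v+\sum_{w\in T}e_w,\qquad T\subseteq N_G(v).\tag{4}$$
In particular, the unit vectors induce a copy of $G$ in $\mathfrak C(\overline G)$.

A receiver may now lack many blocks at once. We therefore need a graph of large chromatic number in which a whole neighborhood looks alike in most coordinates.

**Definition.** For integers $m\ge1$ and $L>2m$, the vertices of $B(m,L)$ are the points $v\in\mathbb Z^m$ with $\|v\|_\infty=L$. Two points are adjacent if $\|v+w\|_\infty\le1$.

**Claim 3.6.** $\chi(B(m,L))>m$.

*Proof.* We use the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem: if $S^{m-1}$ is covered by $m$ closed sets, then one of them contains two antipodal points [16].

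Suppose that $B(m,L)$ is colored with $m$ colors. For each color, take the points on the boundary of $[-L,L]^m$ that are within $\ell_\infty$-distance $1/2$ of a vertex of that color. These $m$ closed sets cover the boundary, so one of them contains a pair $y,-y$. The corresponding vertices $v,w$ have the same color and satisfy $\|v+w\|_\infty\le1$. Hence the coloring is not proper. ∎

**Claim 3.7.** *If $G\to B(m,L)$, then $\mathfrak C(\overline G)\to K_2\vee Q(L,2m)$.*

*Proof.* For a vertex $v$ of $B(m,L)$ and $t\in[L]$, consider the first coordinate with $|v_i|\ge t$. Let $a_t(v)=0$ if it is positive, and $a_t(v)=1$ otherwise. Call $t$ *exceptional for $v$* if $t\in\{|v_i|,|v_i|+1\}$ for some $i$. At most $2m$ values are exceptional.

Suppose that $t$ is not exceptional for $v$, and let $w$ be a neighbor of $v$. Every coordinate satisfies $|v_i|\ge t+1$ or $|v_i|\le t-2$. In the first case $|w_i|\ge t$ and $w_i$ has the opposite sign. In the second case $|w_i|<t$. Therefore $a_t(w)=a_t(v)+1$ in $\mathbb Z_2$.

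Pull the vectors $a(v)\in\mathbb Z_2^L$ and the exceptional sets back to $G$ along the homomorphism. Map an input $x$ to
$$\Big(|x|\bmod2,\ \sum_vx_va(v)\Big).$$

Consider a difference of the form (4). If $|T|$ is even, the first component changes. If $|T|$ is odd, then in every coordinate $t$ that is not exceptional for $v$, the second component changes by
$$a_t(v)+|T|\,(a_t(v)+1)=1\pmod2 .$$
So the two second components agree in at most $2m$ coordinates. ∎

*Proof of Theorem 1.6.* Let $m$ be large, let $B=B(m,m^3)$, and take the side information graph $\overline B$. Claims 3.7 and 3.2 give $\chi_f(\mathfrak C(\overline B))\le4+O(m^{-1/2})$. Claim 3.6 gives $\chi(\mathfrak C(\overline B))>m$.

The number of vertices satisfies $2^m\le n\le(2m^3+1)^m\le m^{4m}$. Hence $m\le\log n\le4m\log m$, and so $m\ge\log n/(4\log\log n)$. ∎

*Proof of Theorem 1.5.* Let $\Gamma$ be the graph on the odd-weight vectors of $\mathbb Z_2^{2p+2}$, with $z$ adjacent to $z'$ if $\langle z,z'\rangle=0$. It has $2^{2p+1}$ vertices and no loops.

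Suppose that no edge joins two nonempty sets $X,X'$. Then every $z'\in X'$ solves the system $\langle z,z'\rangle=1$, $z\in X$. This system has rank at least $\log|X|$, so $|X||X'|\le2^{2p+2}$. Thus $\Gamma$ satisfies the hypothesis of Claim 3.3 with $q=2^p$.

Put $m=2^d$ and $L=9(2m+1)^2=O(4^d)$. Let $G_{p,d}$ be the complement of $B(m,L)\times\Gamma$. Its confusion graph $\mathfrak C$ has three properties.

- By Claims 3.3 and 3.6, $\chi_s(\mathfrak C)\ge\min\{s2^p,2^d\}$ for all $s$.
- We have $\chi(\mathfrak C)\le2^{2p+2}$. Indeed, color $x$ by $\sum_vx_vz_v$, where $z_v$ is the $\Gamma$-component of $v$. A difference of the form (4) changes the color by a vector whose inner product with $z_v$ is 1.
- By Claim 3.7, $\mathfrak C\to K_2\vee Q(L,2m)$.

Claim 3.4 gives $\beta^*<3$ and the lower bound.

For the upper bound, let $\sigma$ attain the minimum in (1). Each graph with $d>\sigma$ costs at most $2p+2$ bits. By Claim 3.4, the remaining graphs together cost at most $2\sigma+O(|\mathcal J|)$ bits. The total is at most $2W(\mathcal J)+O(|\mathcal J|)$. ∎

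## 4 Conclusions and open problems

- Up to the factor $e/(e-1)$ and lower order terms, the cost functions of disjoint unions are exactly the workload functions (1). It remains open whether this factor is needed for networks. The extremal graphs in Appendix A.2 are not vertex transitive, so they are not confusion graphs.

- If the factor can be replaced by $1+o(1)$ for networks, then the asymptotic cost profiles of $k$ copies are exactly the non-decreasing concave functions. We have proved only that all of these occur.

- The number of blocks in our constructions is doubly exponential in the deadline. They therefore operate at the scale $\log\log n$, as in Theorem 1.3 of [1]. The general bound of [1] gives only $\beta_1\le\beta^*+\log n+O(1)$. Can $\beta^*$ stay bounded while $\beta_1$ grows faster than $\log\log n$?

- For a fixed network, $\beta_1(k\cdot H)-k\beta^*(H)$ lies between $0$ and $\log k+O_H(1)$. Our results do not decide whether it is always bounded. A corresponding question for coverings of the $q$-ary cube is Problem 5.1 in [13].

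## A Appendix

### A.1 Proof of Claim 3.2, part 2

The graphs $Q(L,D)$ are close relatives of generalized Kneser graphs, for which a quadratic upper bound is proved in [4]. The lower bound below combines two standard tools, and we claim no novelty for it.

Suppose that $A_1,\dots,A_N$ partition $\mathbb Z_2^L$. We show that some $A_c$ contains an edge.

Choose $\xi_1,\dots,\xi_L\in\mathbb R^{N+1}$ so that any $N+1$ of them are linearly independent. A unit vector $y$ is orthogonal to at most $N$ of them. By compactness, there is $\delta>0$ such that every $y\in S^N$ has $|\langle y,\xi_j\rangle|<\delta$ for at most $N$ indices $j$.

Let $\mu_y$ be the product measure on $\mathbb Z_2^L$ in which coordinate $j$ equals 1 with probability $\frac12+\frac{1}{2\delta}\langle y,\xi_j\rangle$, truncated to $[0,1]$. At most $N$ coordinates are random under $\mu_y$. Also $\mu_{-y}(A)=\mu_y(\overline A)$, where $\overline A$ denotes the set of bitwise complements of members of $A$.

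The Borsuk–Ulam theorem says that a continuous map $S^N\to\mathbb R^N$ takes the same value at two antipodal points [16]. Apply it to $y\mapsto(\mu_y(A_c))_{c\le N}$. We get a point $y$ with $\mu_y(A_c)=\mu_y(\overline{A_c})$ for every $c$. Fix a color $c$ for which this common value is at least $1/N$.

Let $f$ be the Hamming distance from $A_c$. By the bounded differences inequality [17], each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has $\mu_y$-probability at most $e^{-2t^2/N}$. Put $t_0=\sqrt{(N\ln N)/2}$.

Since $f$ vanishes on $A_c$, the lower tail bound gives $\mathbb Ef\le t_0$. Since $\mu_y(\overline{A_c})\ge1/N$, the upper tail bound gives a point of $\overline{A_c}$ with $f\le\mathbb Ef+t_0\le D$. Thus two members of $A_c$ agree in at most $D$ coordinates, and they are adjacent. ∎

### A.2 The constant in (3) is optimal for general graphs

**Claim A.1.** *For every $k\ge1$ and $\varepsilon>0$ there is a graph $G$ such that*
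$$\ell(G^{\vee k})\le\big(1-(1-1/k)^k+\varepsilon\big)W,$$
*where $W=\min_\sigma(\sigma+kr_G(\sigma))$ can be taken arbitrarily large.*

*Proof.* Let $M,T$ be positive integers and put $F=kMT$. For $0\le i<M$, set
$$\sigma_i=kiT,\qquad p_i=(F-\sigma_i)/k,\qquad d_i=\sigma_i+p_i .$$
Let $G$ be the vertex-disjoint union of the graphs $\mathfrak C(H_{p_i,d_i})$.

By Claim 3.5(a), $r_G(\sigma)\ge p_i$ whenever $\sigma\le\sigma_i$. For $\sigma\le\sigma_{M-1}$, take the least $i$ with $\sigma\le\sigma_i$. Then
$$\sigma+kr_G(\sigma)\ge\sigma_i-kT+kp_i=F-kT .$$
The same bound is immediate for $\sigma>\sigma_{M-1}=F-kT$. Hence $W\ge(1-1/M)F$.

The vertices of $G^{\vee k}$ split into $M^k$ parts. Each part induces the confusion graph of a union of $k$ of the networks $H_{p_i,d_i}$. We bound the workload of such a union using the non-decreasing function $\psi(w)=w+(F-w)/k$.

- If $\sigma_i\ge w$, then $w+p_i\le\psi(w)$.
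- If $\sigma_i<w$, then $d_i=\psi(\sigma_i)\le\psi(w)$.

So the recursion of Claim 3.1 satisfies $w_j\le\psi(w_{j-1})$. The workload is therefore at most $(1-(1-1/k)^k)F$.

Color each part with its own palette. Theorem 1.3 gives
$$\ell(G^{\vee k})\le\big(1-(1-1/k)^k\big)F+k\log M+\log F+O(k).$$
Choosing first $M$ and then $T$ sufficiently large proves the claim. ∎

Thus Remark 2.3 is tight for every $k$. Letting $k\to\infty$ shows that $1-1/e$ cannot be improved in (3).
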